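# Teaching Learners whose Mind Changes are Restricted Optimally

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the teaching model of Balbach and Zeugmann, a learner may replace its hypothesis only by a neighbor of it, and the teacher must succeed with every learner that obeys the neighborhood relation. For certain relations it is known to help if the teacher sees the current hypothesis. This leaves open whether such feedback merely compensates for a badly chosen relation.

Here the teaching time is minimized over all representations and all neighborhood relations, and feedback is shown to keep an unbounded advantage. Classes of $N$ concepts and VC-dimension one need at most two examples with feedback, but $\Theta(\log\log N/\log\log\log N)$ examples in the worst case without it. For every fixed VC-dimension, $O(\log\log N)$ examples suffice without feedback. Finally, the optimal teaching time is unbounded in VC-dimension two, even with feedback.

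## 1. Introduction

The cost of teaching depends on what may be assumed about the learners. If they are only known to be consistent, it is the teaching dimension of Goldman and Kearns [9] and Shinohara and Miyano [16]. Stronger assumptions have been studied in two ways.

The first is to fix the learners' behavior and ask what a teacher can achieve. Balbach and Zeugmann [2] let the learners move along a neighborhood relation $\nu$ on the hypotheses. They exhibit relations for which feedback speeds up teaching or makes it possible at all. Advantages of feedback are also known for randomized learners [3] and for particular learners with local preferences (Chen et al. [6]).

The second is to choose the behavior that suits the concept class best. The best global preference order leads to the recursive teaching dimension (Gao et al. [8]). For finite classes of VC-dimension $d$ it is $O(d^2)$ by Hu et al. [11], and this was recently shown to be tight (see, e.g., [5]). Mansouri et al. [12], whose work is closest to ours, optimize over sequential learners. They obtain $O(d^2)$ for local preferences, and $O(d)$ if the preferences may also depend on the version space. None of these bounds depends on the size of the class. Nor do they need feedback, because breaking the ties in a preference order makes the learner predictable.

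A neighborhood relation cannot rank the neighbors. It can avoid a tie only by omitting a neighbor that another target may need. Still, the separations in [2] concern particular relations: the finite languages, which are hard to teach without feedback under some of them, are easy under another. We therefore ask how fast a class can be taught under its *best* relation, and whether feedback still helps. We know of no earlier study of this question.

The table gives our results for the worst class with at most $N$ concepts.

| VC-dimension | with feedback | without feedback |
|---|---|---|
| $1$ | at most $2$ | $\Theta\left(\frac{\log\log N}{\log\log\log N}\right)$ |
| any fixed $d\ge2$ | unbounded, and $O(\log\log N)$ | $\Omega\left(\frac{\log\log N}{\log\log\log N}\right)$ and $O(\log\log N)$ |

Thus the need for feedback can be a property of the concept class itself. Moreover, in contrast to the preference-based models, no function of the VC-dimension bounds the optimal teaching time.

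Section 3 treats VC-dimension one. Section 4 proves the general upper bound. Its main tool holds for every finite class: in five rounds without feedback, the teacher can either finish or choose between two states into which to force all learners. Section 5 proves the lower bound with feedback.

## 2. Preliminaries

A *concept class* $\mathcal C$ is a set of subsets of an instance space $X$. All classes and instance spaces are finite. A concept $c$ is *consistent* with the example $(x,1)$ if $x\in c$, and with $(x,0)$ if $x\notin c$. The *VC-dimension* of $\mathcal C$ is the largest size of a set $Y\subseteq X$ such that every subset of $Y$ equals $c\cap Y$ for some $c\in\mathcal C$. We write $\circ$ for concatenation, $\triangle$ for symmetric difference, and $\log$ for the binary logarithm.

An *environment* $(R,\nu,h_0)$ for $\mathcal C$ consists of a set $R$ of representations, a reflexive relation $\nu\subseteq R\times R$, and an initial representation $h_0$. We call the representations *states*. Every state $r$ *names* a concept $\mathcal C_r\in\mathcal C$. As in [2], a concept may have many names. Let $Nb(r)=\{s\mid (r,s)\in\nu\}$.

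DEFINITION 1 ([2]). *A* $\nu$-learner *starts in $h_0$. In state $r$ it stays if the new example is consistent with $\mathcal C_r$. Otherwise it moves to some $s\in Nb(r)$ for which $\mathcal C_s$ has the fewest errors on the set of all examples received.*

One may also require the learner to stay whenever $r$ is among the best neighbors. Our results hold with or without this requirement. Indeed, our constructions always offer a consistent neighbor, and the learners in our lower bounds stay whenever they may.

A teacher knows the target and gives one example consistent with it per round. *With feedback*, it sees the learner's state after each round. *Without feedback*, its examples depend on the target only. A *run* is a possible course of this interaction. Note that a learner never leaves a name of the target.

DEFINITION 2. *The* optimal teaching time *$\tau(\mathcal C)$ is the least $k$ for which there are an environment and a teacher without feedback such that, for every target in $\mathcal C$, all $\nu$-learners name the target after $k$ rounds. With feedback, the corresponding number is $\tau_{fb}(\mathcal C)$.*

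Clearly $\tau_{fb}\le\tau$. Replacing every concept $c$ by $c\triangle h$, and changing the labels accordingly, affects neither teaching nor the VC-dimension. We call this *centering at $h$*. It turns $h$ into $\emptyset$.

## 3. Classes of VC-Dimension One

These classes have a well-known tree structure (cf. Ben-David [4]). Center $\mathcal C$ at one of its concepts. The *column* of $x$ is $\{c\in\mathcal C\mid x\in c\}$. Any two columns are nested or disjoint, since otherwise all four patterns would occur on two instances. So $\mathcal C$ and the non-empty columns are the *nodes* of a tree ordered by inclusion.

For a node $v\ne\mathcal C$, let $v^+$ and $v^-$ be the two examples at some instance with column $v$. A concept is consistent with $v^+$ iff it belongs to $v$. If $v$ is the root, $v^+$ is omitted wherever it occurs below. The *home* of a concept is the smallest node containing it. A concept is determined by its home, and so every leaf contains exactly one concept.

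THEOREM 1. *If $\mathcal C$ has VC-dimension one, then $\tau_{fb}(\mathcal C)\le2$.*

*Proof.* Let $R=\mathcal C$, $h_0=\emptyset$, and $Nb(\emptyset)=\mathcal C$. For $g\ne\emptyset$ let $Nb(g)=\{c\in\mathcal C\mid c\subseteq g\}$. We have $c\subseteq g$ iff $g$ lies in the home of $c$. Hence $Nb(g)$ is a chain.

Let the target $c\neq\emptyset$ have home $v$. On $v^+$ the learner moves to some $g\supseteq c$, which the teacher observes. If $g\ne c$, let $c'$ be the successor of $c$ in the chain $Nb(g)$. The teacher gives a negative example from $c'\setminus c$. The first example excludes all smaller members of the chain, and the second excludes all larger ones, including $g$. So the learner moves to $c$. ∎

Without feedback the second example cannot be chosen in this way. We show that no environment makes up for this. Let $\mathit{Pref}(b,D)$ contain, for every word $w$ of length at most $D$ over $b$ letters, the set $c_w$ of non-empty prefixes of $w$. This class has VC-dimension one.

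THEOREM 2. *If $b>k\ge1$ and $D\ge(2k+2)^{2k}$, then $\tau(\mathit{Pref}(b,D))>k$.*

*Proof.* Suppose that in some environment every $c_w$ is taught by a sequence $\sigma_w$ of at most $k$ examples. We build a word $\omega$ of length $D$. Given its prefix $w$, choose the next letter $a$ such that no instance in $\sigma_w$ begins with $wa$. This is possible because $b>k$. Then $\sigma_w$ is consistent with $c_\omega$ for all $D+1$ prefixes $w$ of $\omega$.

Regard the words as the vertices of a tree, and the instance $wa$ as the edge between $w$ and $wa$. Center the class at $c_\omega$ and make $\omega$ the root. Every concept is now the edge set of a path starting at the root, and our $D+1$ sequences contain negative examples only. For each of these sequences we construct a run and a short code that determines its last state.

We maintain a subtree $T$, which initially consists of the root. For a state $s$, let $\pi(s)$ be the last vertex in $T$ on the path $\mathcal C_s$. Consider a round that starts in state $r$. If the learner may stay, it stays and we write $0$. Otherwise we proceed as follows.

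1. Among the vertices $\pi(s)$ with $s\in Nb(r)$, take those that have no proper ancestor of this form. Fix one state $s$ for each, and number these *candidates*, by a rule depending only on $r$ and $T$.
2. Choose a candidate $s$ for which the path from the root to $\pi(s)$ has the fewest errors. Let $i$ be its number.
3. If the rest of $\mathcal C_s$ has no error, move to $s$ and write $(i,1)$. Otherwise add the path $\mathcal C_s$ to $T$, write $(i,2)$, and return to Step 1.

The move in Step 3 is legal, because the path of every neighbor passes through $\pi(s')$ for some candidate $s'$.

Each extension of $T$ adds an edge that occurs in an example. So there are at most $k$ extensions in the whole run, and $T$ is always a union of at most $k$ paths from the root. The vertices chosen in Step 1 form an antichain in $T$. Hence there are at most $k$ candidates.

The code therefore has length at most $2k$ over $2k+1$ symbols, and there are at most $(2k+2)^{2k}$ codes. From a code one can reconstruct $r$ and $T$ step by step. But the $D+1$ runs must end in different states, a contradiction. ∎

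For the least admissible $b$ and $D$, the size $N$ of this class satisfies $\log\log N=O(k\log k)$. This proves both lower bounds in the right column of the table. In VC-dimension one the bound is exact.

THEOREM 3. *Let $\mathcal C$ have VC-dimension one and $N$ concepts. If $m\ge2$ and $m!>\log N$, then $\tau(\mathcal C)\le6m+2$. In particular, $\tau(\mathcal C)=O(\log\log N/\log\log\log N)$.*

*Proof.* The *height* of a node is its largest distance from a leaf below it. For each inner node, call one child of maximum height *preferred*. Following preferred children from a node $u$ gives a path $u=v_0\supset\dots\supset v_n=\{\lambda(u)\}$.

We first construct, recursively, a graph $G(u)$ for teaching the concepts in $u$. Its states name concepts in $u$, and its start state names $\lambda(u)$. For each $j<n$ the start state has one neighbor $s_j$, naming a concept in $v_j\setminus v_{j+1}$. Thus $v_j^+,v_{j+1}^-$ leads all learners to $s_j$.

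If some concept has home $v_j$, then $s_j$ names it. Otherwise $s_j$ is the start state of $G(w_0)$ for some non-preferred child $w_0$ of $v_j$. In both cases the start states of the graphs $G(w)$, for all non-preferred children $w$ of $v_j$, are made neighbors of $s_j$. After $w^+$ all learners are at the start of $G(w)$, and its neighbors outside $G(w)$ are inconsistent. Hence $G(u)$ teaches $c$ with at most $3q+2$ examples, where $q$ counts the non-preferred edges between $u$ and the home of $c$.

*Case* 1. *At most $m$ nodes have height $m$.* The nodes of height at least $m$ form a possibly empty subtree with at most $m$ leaves. A path from the root uses fewer than $m$ non-preferred edges of this subtree, since each such edge branches away from one of these leaves. It uses at most $m$ further edges. So $G(\mathcal C)$ needs at most $6m+2$ examples.

*Case* 2. *There are different nodes $u_0,\dots,u_m$ of height $m$.* They are disjoint. Let $u_i=v_{i,0}\supset\dots\supset v_{i,m}$ be the preferred path. Put $g_{i,m}=\lambda(u_i)$, and choose $g_{i,j}\in v_{i,j}\setminus v_{i,j+1}$ for $1\le j<m$.

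For every tuple $(i_m,\dots,i_j)$ of different numbers from $\{1,\dots,m\}$, create a state naming $g_{i_j,j}$. The empty tuple is the initial state and names $\lambda(u_0)$. The neighbors of a tuple are its extensions by one entry.

Let the target lie outside all $u_i$, and let $(i_m,\dots,i_1)$ be any permutation. The teacher first gives $v^-_{i_j,j+1}$ for $j=1,\dots,m-1$, which causes no mind change. Then it gives $u_0^-,u_{i_m}^-,\dots,u_{i_2}^-$. Each of these causes a move. When the entry with index $j$ is chosen, the extensions name the concepts $g_{i_l,j}$ with $l\le j$. Those with $l<j$ contradict $v^-_{i_l,l+1}$, and the one with $l=j$ is consistent. So $2m-1$ examples force any desired permutation.

We use the permutation to announce the Strahler number, or *rank*, of the target's home. Leaves have rank $0$. The rank of an inner node is the largest rank of a child, plus one if at least two children attain it. Ranks are at most $\log N$, so we can label the permutations with ranks such that all ranks occur. A permutation labeled $\rho$ gets as neighbors a clique of new states, one for each concept whose home has rank $\rho$.

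Let the target's home $v$ have rank $\rho$. The teacher forces a permutation labeled $\rho$ and gives $u_{i_1}^-$, so that all learners enter the clique. At most one child $w$ of $v$ has rank $\rho$, and $w$ contains every node of rank $\rho$ strictly below $v$. Thus $v^+$, followed by $w^-$ if $w$ exists, leaves only the target. At most $2m+2$ examples have been used.

For the remaining targets, identify the start of $G(u_0)$ with the empty tuple, and the start of $G(u_i)$ with the tuple $(i)$. The sequences above are unaffected, because $u_i^-$ excludes the added neighbors. For a target in $u_i$ the teacher begins with $u_i^+$. This puts all learners at the start of $G(u_i)$ and excludes its other neighbors. Then $3m+2$ further examples suffice. ∎

## 4. Teaching Without Feedback

In Case 2 above, the teacher could choose among many routes, and its choice told the learners something about the target. We now obtain such a choice in every finite class. As in the strategy of [2, Figure 2], we steer the learners by excluding neighbors.

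DEFINITION 3. *Let $V$ be a class and $h\in V$. A* plan *for $(V,h)$ is a finite neighborhood graph whose states name concepts in $V$ and whose start state names $h$. Some states that have no neighbor but themselves are marked as* exits. *An example sequence* forces *the state $s$ if every learner is consistent after each example, is in no exit before the last example, and ends in $s$.*

*Every exit $e$ comes with a sequence $\sigma_e$ forcing it, and $V_e$ is the set of concepts in $V$ consistent with $\sigma_e$. A plan* teaches *$c$ if some sequence forces a name of $c$. In a plan of* length *$\ell$, only sequences of at most $\ell$ examples are used.*

A plan for $(V_e,\mathcal C_e)$ can be attached by identifying its start state with $e$. All its states are consistent with $\sigma_e$, so the earlier examples do not influence it. The lengths add.

A family of example sequences *covers* a set $B$ of concepts if every member of $B$ is consistent with one of the sequences. In a minimal covering subfamily every sequence has a *private* concept, that is, a member of $B$ consistent with this sequence and with no other. If we use one private concept per sequence as neighbors, each sequence leaves exactly one of them consistent.

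THEOREM 4. *For every class $V$ and every $h\in V$ there is a plan of length $5$ in which each $c\in V$ is taught or lies in $V_e$ for two different exits $e$.*

*Proof.* Center at $h$. The concept $\emptyset$ is taught by the empty sequence. We build three layers of states.

*First layer.* Among the non-empty concepts choose $g,g'$ with $g\cap g'\ne\emptyset$ and $|g\triangle g'|$ maximum, allowing $g=g'$. The concepts that meet $g\cup g'$ form their *group*. Remove the group and repeat with the remaining concepts. Names of all chosen concepts are the neighbors of the start state. Concepts chosen for different groups are disjoint.

If $g=g'$, then by maximality the group is $\{g\}$, and one positive example teaches $g$. Assume from now on that $g\ne g'$. Everything done for $g$ is also done for $g'$.

Let $c\ne g'$ be a member of the group that meets $g$. If $c$ agreed with $g'$ on all of $g\triangle g'$, then $g\triangle c$ would properly contain $g\triangle g'$, contrary to maximality. So $c$ agrees with $g$ at some $x\in g\triangle g'$. If $x\in g$, then $(x,1)$ forces $g$. Otherwise $(x,0),(y,1)$ forces $g$, for any $y\in c\cap g$. Either sequence is consistent with $c$. Let $\mathcal S$ be the family of sequences obtained in this way. Taking $c=g$ shows that $g$ is taught.

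*Second layer.* Fix $t\in g\cap g'$. Consider the members of the group, other than $g$ and $g'$, that meet $g$. Let $A_1$ consist of those that contain $t$, and $A_0$ of the others. The state $g$ gets two kinds of new neighbors.

- The sequences $\sigma\circ(t,1)\circ z$, with $\sigma\in\mathcal S$ and $z$ inconsistent with $g$, cover $A_1$. For each sequence in a minimal subcover, create a *1-state* naming a private concept.
- The family $\mathcal S$ covers $A_0$. For each $\sigma$ in a minimal subcover, choose private concepts $p_\sigma,p'_\sigma$ with $|p_\sigma\triangle p'_\sigma|$ maximum. Create a *0-state* for each of them, or a single one if they coincide.

In addition, all these 0-states are made neighbors of all these 1-states. Any further neighbor of a 1-state will contain $t$.

Each 1-state is forced by its sequence, because $(t,1)$ excludes the 0-states.

Let $z$ be an example consistent with $p_\sigma$ but not with $p'_\sigma$, omitted if the two coincide. We claim that $\sigma\circ z\circ(t,0)$ forces $p_\sigma$. After $\sigma\circ z$ the only consistent 0-state is $p_\sigma$. So the learner is in $g$, in $p_\sigma$, or in a consistent 1-state. On $(t,0)$ a learner in $p_\sigma$ stays. In the other cases it must move, and $p_\sigma$ is its only consistent neighbor. The same argument applies to $p'_\sigma$.

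Thus all concepts named so far are taught. We show that every other member $c$ of the group is consistent with sequences forcing two different states of the second layer. First observe that if $c\in A_0$ is consistent with a sequence $\sigma$ of the subcover, then examples of $c$ force at least one of $p_\sigma,p'_\sigma$. So every member of $A_0\cup A_1$ can force a state below $g$.

If $c$ meets both $g$ and $g'$, we obtain one state below each. Otherwise $c$ meets only $g$, say, and then $c\in A_0$. If $c$ is consistent with two sequences of the subcover, each yields a state. If not, then $c$ is private to some $\sigma$. By the maximality argument used in the first layer, $c$ agrees with $p_\sigma$ at one point of $p_\sigma\triangle p'_\sigma$ and with $p'_\sigma$ at another. So both states can be forced.

*Third layer.* Let $s$ be a state of the second layer. Let $B$ be the set of concepts other than $\mathcal C_s$ that are consistent with one of the sequences $\rho$ described above for $s$. The sequences $\rho\circ z$, with $z$ inconsistent with $\mathcal C_s$, cover $B$. For each sequence in a minimal subcover, give $s$ an exit as a neighbor, naming a private concept.

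If $s$ is a 1-state, then $\rho$ contains $(t,1)$. So its exits contain $t$, as promised, and its other neighbors are excluded. Hence every exit is forced by its own sequence, of length at most $2+2+1$. Each concept not yet taught lies in $V_e$ for an exit below each of two different states. ∎

Repeating this construction lets the teacher select one of many plans at logarithmic cost.

FACT 5. *Let $|\mathcal C|=N\ge2$. Suppose that for all $V\subseteq\mathcal C$ and $h\in V$ there are $K$ plans for $(V,h)$ of length $\ell$ such that each $c\in V$ is taught by one of them. Then $\tau(\mathcal C)\le\ell+5\lceil\log(K\log N)\rceil$.*

*Proof.* Put $j=\lceil\log(K\log N)\rceil$. Start with any $h\in\mathcal C$ and attach the plans of Theorem 4 to one another, to depth $j$. By induction, every concept is taught or lies in $V_e$ for at least $2^j$ exits.

At each exit $e$, attach one of the $K$ plans for $(V_e,\mathcal C_e)$, chosen independently and uniformly. A fixed concept remains untaught with probability at most
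$$(1-1/K)^{2^j}\le \exp(-\log N)<1/N.$$
So some choice teaches all concepts. The resulting graph is the required environment. ∎

A single concept is taught by a plan of length one. Taking $K=N$ therefore gives $\tau(\mathcal C)=O(\log N)$ for every class. This is almost optimal in general. For the class of all subsets of $n$ instances, a fixed learner can reach at most $(2n+1)^k$ states in $k$ rounds, whence $\tau_{fb}=\Omega(\log N/\log\log N)$.

For bounded VC-dimension we combine Fact 5 with an idea of Moran, Shpilka, Wigderson, and Yehudayoff [14]. They bound the recursive teaching dimension by using pairs of instances that few concepts separate. We need two classical results on a class $V$ of $n$ concepts and VC-dimension at most $d$. Both are also stated in [14].

- $V$ has at most $(|Z|+1)^d$ different restrictions to a set $Z$ of instances (Sauer [15]).
- If $0<\delta\le1$ and any two instances in $Z$ are separated by more than $\delta n$ concepts, then $|Z|\le(4\mathrm e^2/\delta)^{2^{d+1}}$ (Haussler [10], with Assouad's bound [1] on the dual VC-dimension).

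THEOREM 6. *If $\mathcal C$ has VC-dimension $d$ and $N\ge4$ concepts, then $\tau(\mathcal C)=O(d2^d\log\log N)$.*

*Proof.* Let $\varepsilon=1/(d2^{d+3})$. Consider $h\in V\subseteq\mathcal C$ with $|V|=n$, and center at $h$. Let $Z$ be a maximal set of instances any two of which are separated by more than $n^{1-\varepsilon}$ concepts of $V$. For every instance $x$, fix $\hat x\in Z$ such that at most $n^{1-\varepsilon}$ concepts separate $x$ from $\hat x$.

Let $E$ be the set of concepts in $V$ that separate no pair $x,\hat x$. It contains $h=\emptyset$, and its members are determined by their restrictions to $Z$. The two results above give $|E|\le2^{O(d2^d)}n^{1/4}$. Hence $|E|\le n^{1-\varepsilon}$ whenever $n>n_0$, for a suitable integer $n_0=2^{O(d2^d)}$ with $n_0\ge2$.

The sequences $(y,0),(y',1)$, with $\{y,y'\}=\{x,\hat x\}$ for some $x$, cover $V\setminus E$. In each of them only the second example is inconsistent with $h$. Take a minimal subcover, and give the start state one exit per sequence, naming a private concept. This is a plan $Q$ of length two. Its sets $V_e$ cover $V\setminus E$ and have at most $n^{1-\varepsilon}$ members each.

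We claim that if $\log n\le(1-\varepsilon)^{-j}$, then $n_02^j$ plans of length $2j+1$ together teach $V$. For $n\le n_0$, which includes the case $j=0$, use one plan per concept. Otherwise the claim for $j-1$ applies to $(E,h)$ and to each $(V_e,\mathcal C_e)$. Take the $n_02^{j-1}$ plans for $(E,h)$. In addition, for each $i\le n_02^{j-1}$, take $Q$ with the $i$-th plan for $(V_e,\mathcal C_e)$ attached at every exit $e$. This proves the claim.

The claim applies to all $V\subseteq\mathcal C$ with $j=O(\varepsilon^{-1}\log\log N)$. Fact 5 now gives $\tau(\mathcal C)=O(j+\log n_0+\log\log N)$. ∎

## 5. Teaching With Feedback

Theorem 1 does not extend to any larger VC-dimension.

THEOREM 7. *For every $k\ge1$ there is a finite intersection-closed class $\mathcal C$ of VC-dimension at most two with $\tau_{fb}(\mathcal C)>k$.*

The classes are built by two operations. Let $\mathcal A_1,\dots,\mathcal A_M$ be classes on disjoint sets $X_1,\dots,X_M$. Write $X_{<i}=X_1\cup\dots\cup X_{i-1}$ and $W=X_1\cup\dots\cup X_M$. The *sum* of these classes is
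$$\mathcal B=\{X_{<i}\cup a\mid 1\le i\le M,\ a\in\mathcal A_i\}.$$

Next we glue together many copies of $\mathcal B$, in the spirit of Danzer's power complexes [7]. For a map $\alpha\colon\mathcal B\to\{1,\dots,b\}$ and $x\in W$, let $x^\alpha$ be the pair consisting of $x$ and the restriction of $\alpha$ to $\{Y\in\mathcal B\mid x\notin Y\}$. For $Y\subseteq W$ put $Y^\alpha=\{x^\alpha\mid x\in Y\}$. The *$b$-unfolding* of $\mathcal B$ has all $x^\alpha$ as instances and all $Y^\alpha$ with $Y\in\mathcal B$ as concepts. We call $W^\alpha$ a *sheet*. By definition,
$$Y^\beta\cap W^\alpha=\{x\in Y\mid x\in Y'\text{ for all }Y'\in\mathcal B\text{ with }\alpha(Y')\ne\beta(Y')\}^\alpha.\tag{1}$$

A class has *order* $0$ if it consists of $\emptyset$ and all singletons on at least two instances. It has order $j+1$ if it is an unfolding of a sum of classes of order $j$.

Two configurations will be excluded. A *triangle* consists of three instances and three concepts such that the $s$-th instance lies in the $t$-th concept iff $s\ne t$. A class without triangles has VC-dimension at most two. A *ladder of length $m$* consists of concepts $U,g_1,\dots,g_m$ and instances $x_1,\dots,x_m\notin U$ and $u_1,\dots,u_m\in U$ such that
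$$x_s\in g_t\iff u_s\in g_t\iff s\le t.$$

FACT 8. *A class of order $j$ is intersection-closed, contains $\emptyset$, and does not contain its instance space. It has no triangle and no ladder of length greater than $2j$.*

*Proof.* This is clear for $j=0$, where no concept has two elements. The first three properties pass to sums, and by (1) to unfoldings.

In a sum, assign *level* $i$ to the instances in $X_i$ and to the concepts $X_{<i}\cup a$ with $a\in\mathcal A_i$. A concept contains all instances of smaller level and none of larger level. In a triangle, each instance is missed by a concept containing the other two. So all six objects have the same level $i$, and we get a triangle in $\mathcal A_i$.

Now take a ladder in the sum, and let $i$ be the level of $U$. For $s<m$, the concept $g_s$ contains $x_s$ but not $u_{s+1}$. Hence
$$i\le \mathrm{level}(x_s)\le\mathrm{level}(g_s)\le\mathrm{level}(u_{s+1})\le i.$$
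Thus the indices $2,\dots,m-1$ give a ladder in $\mathcal A_i$. So taking a sum increases the maximum ladder length by at most two.

In an unfolding, the instances of a ladder all lie in $g_m$, hence in one sheet. Any two instances of a triangle lie in a common sheet. So their three partial maps are pairwise compatible and have a common extension, and again all instances lie in one sheet. By (1), every concept meets this sheet in a copy of a member of $\mathcal B$. The configuration therefore occurs in $\mathcal B$ already. ∎

The next fact limits what negative examples can convey. Its bound must not depend on the sizes used in the construction.

FACT 9. *For every $k\ge1$ there is an $F\ge2$ such that no class of order $k$ has concepts $g_1,\dots,g_F$ and sets $B_1,\dots,B_F$ of at most $k$ instances each that satisfy one of the following conditions.*

(a) *$B_s$ meets $g_t\setminus g_s$ for all $s\ne t$.*

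(b) *$B_s$ meets $g_t\setminus g_s$ for all $s<t$. Moreover, some concept $U$ is disjoint from all $B_s$ and contains instances $u_1,\dots,u_F$ with $u_s\in g_t\Leftrightarrow s<t$.*

*Proof.* Number the elements of each $B_s$, and let $n=4k+3$. If $F$ is large enough, Ramsey's theorem yields $n$ indices, renamed $1,\dots,n$, with the following property. All $B_s$ have the same size, and whether the $p$-th element of $B_s$ lies in $g_t$ depends only on $p$ and on whether $s<t$, $s=t$, or $s>t$.

Under either condition, some position $p$ gives instances $x_s\in B_s\setminus g_s$ with $x_s\in g_t$ for all $t>s$. If this also held for all $t<s$, there would be a triangle. Hence $x_s\in g_t$ iff $s<t$. Under (b), the concepts $U,g_2,\dots,g_n$ now give a ladder of length $n-1>2k$, contradicting Fact 8.

Under (a), the symmetric argument gives instances $y_s$ with $y_s\in g_t$ iff $s>t$. Take $U=g_1$, the concepts $g_{t+1}\cap g_{n-t}$, and the instances $x_s$ and $u_s=y_{n+1-s}$, for $1\le s,t\le2k+1$. This is again a ladder of length greater than $2k$. ∎

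Part (a) provides small representative subfamilies, in a sense similar to Monien's [13].

FACT 10. *Every non-empty family $\mathcal N$ of concepts from a class of order $k$ has a subfamily of fewer than $F$ members that attains $\min_{g\in\mathcal N}|g\cap B|$ for every set $B$ of at most $k$ instances.*

*Proof.* Take a minimal subfamily attaining all these minima. Each member $g$ is the only one that attains the minimum for some set $B_g$. Then $B_g$ meets $g'\setminus g$ for every other member $g'$, and Fact 9(a) applies. ∎

*Proof* (*Theorem* 7). We say that a class $\mathcal A$ on $X$ *sits in $\mathcal C$ above $P$* if, after renaming its instances, the following hold:

- $P$ and $X$ are disjoint sets of instances of $\mathcal C$;
- $P\cup a\in\mathcal C$ for all $a\in\mathcal A$;
- every $g\in\mathcal C$ that meets $X$ satisfies $P\subseteq g$ and $g\cap X\in\mathcal A\cup\{X\}$.

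Suppose that such an $\mathcal A$ is an unfolding of the sum of classes $\mathcal A_1,\dots,\mathcal A_M$ of the preceding order. By (1), for every $\alpha$ and $i$, the copy of $\mathcal A_i$ on $X_i^\alpha$ then sits in $\mathcal C$ above $P_i=P\cup X_{<i}^\alpha$.

Fix $k$, and take $F$ from Fact 9. We may assume that teachers never stop before round $k$.

*Claim. For all $0\le j\le k$, $0<\varepsilon\le1$, and $p\in\mathbb N$, there are a class $\mathcal A$ of order $j$ on a set $X$ and a distribution $\mu$ on $\mathcal A$ with the following property. Let $\mathcal A$ sit above $P$, with $|P|\le p$, in a class $\mathcal C$ of order $k$. Fix any environment for $\mathcal C$, any teacher with feedback, and a state $r$. Let $A\subseteq\mathcal A$ satisfy $\mu(A)\ge\varepsilon$. Suppose that every target $P\cup a$ with $a\in A$ has a run of $k-j$ rounds that ends in $r$ and contains no negative example from $X$. Then two different targets have runs of $k$ rounds that end in the same state.*

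The theorem follows with $j=k$, $\varepsilon=1$, $p=0$, $A=\mathcal A=\mathcal C$, and $r=h_0$, because one state cannot name two targets.

We prove the claim by induction on $j$. For $j=0$, take more than $1/\varepsilon$ instances and let $\mu$ be uniform on the singletons. Then $|A|\ge2$.

Let $j>0$. Put $b=\lceil2/\varepsilon\rceil$ and choose $M>4F/\varepsilon$. For $i=1,\dots,M$ in turn, obtain $\mathcal A_i$, $X_i$, and $\mu_i$ from the claim for $j-1$, with the parameters
$$p_i=p+|X_{<i}|,\qquad \varepsilon_i=\frac{\varepsilon}{2^{p_i+3}F}.$$
Let $\mathcal A$ be the $b$-unfolding of their sum. To sample from $\mu$, choose $\alpha$ and $i$ uniformly and independently, choose $a$ according to $\mu_i$, and output $Y^\alpha$ for $Y=X_{<i}\cup a$.

Assume the hypothesis of the claim, and fix one run for each member of $A$. This determines the teacher's next example. We extend many of these runs to a common next state, in three steps.

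*Choosing a sheet.* Call $(\alpha,i,a)$ *good* if $Y^\alpha\in A$ and the next example for $P\cup Y^\alpha$ is not a negative example from $W^\alpha$. Condition on all random choices except the value $\alpha(Y)$. This determines $Y^\alpha$, and hence the next example if $Y^\alpha\in A$. Every instance of $W^\alpha\setminus Y^\alpha$ records the value $\alpha(Y)$. So the example is negative and in $W^\alpha$ for at most one of the $b$ values.

It follows that a triple is good with probability at least $\varepsilon-1/b\ge\varepsilon/2$. Fix $\alpha$ for which the conditional probability is at least $\varepsilon/2$. Let $G_i$ be the set of all $a\in\mathcal A_i$ for which $(\alpha,i,a)$ is good. At least $\varepsilon M/4>F$ indices $i$ satisfy $\mu_i(G_i)\ge\varepsilon/4$.

*Choosing a summand.* For $a\in G_i$, call a neighbor of $r$ *best for $a$* if it has the fewest errors on the $k-j+1$ examples for the target $P_i\cup a^\alpha$. A concept *splits* a set if it contains some but not all of its elements. Call $i$ *critical* if, for some $a\in G_i$, all best neighbors split $X_i^\alpha$.

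Suppose that $i_1<\dots<i_F<M$ are critical. For each $s$, take a witness $a_s$, the concept $g_s$ of a best neighbor for $a_s$, and the set $B_s$ of instances in the negative examples for $a_s$.

Let $s<t$. Since $g_t$ meets $X_{i_t}^\alpha$, it contains $P_{i_t}$. So it is correct on all positive examples for $a_s$, and it does not split $X_{i_s}^\alpha$. By the latter, it is not best for $a_s$. Consequently $|g_t\cap B_s|>|g_s\cap B_s|$, and $B_s$ meets $g_t\setminus g_s$.

The set $U=P_M$ is a concept, since $\emptyset\in\mathcal A_M$. It is disjoint from all $B_s$, because no negative example comes from $P$ or $W^\alpha$. Choose $u_s\in X_{i_s}^\alpha\setminus g_s$, which lies in $U$. For $t>s$ we have $u_s\in g_t$. For $t<s$ we have $u_s\notin g_t$, since otherwise $g_t$ would contain all of $X_{i_t}^\alpha$. This contradicts Fact 9(b).

So at most $F$ indices, including $M$, are critical. Fix a non-critical $i$ with $\mu_i(G_i)\ge\varepsilon/4$.

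*Choosing the next state.* Group the neighbors of $r$ that do not split $X_i^\alpha$ by their intersection with $P_i\cup X_i^\alpha$. This intersection is either a subset of $P_i$ or the whole set, so there are at most $2^{p_i+1}$ groups. For every $a\in G_i$, the members of one group make the same errors on the positive examples. Apply Fact 10 to each group, keep one state for each selected concept, and add $r$. We obtain at most $2^{p_i+1}F$ states.

Because $i$ is not critical, these states include a best neighbor for every $a\in G_i$. Extend the run for $a$ by staying in $r$ if that is allowed, and otherwise by moving to such a neighbor. Some state is then reached for a subset of $G_i$ of $\mu_i$-measure at least $\varepsilon_i$. These runs have $k-(j-1)$ rounds and contain no negative example from $X_i^\alpha$. Since $|P_i|\le p_i$, the claim for $\mathcal A_i$ applies and completes the induction. ∎

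## 6. Conclusion and Further Research

The advantage of feedback survives an optimal choice of the neighborhood relation, and in VC-dimension one we have determined its worst-case order. The VC-dimension alone bounds the optimal teaching time only if it is at most one and feedback is available. Nevertheless, for every fixed VC-dimension, doubly logarithmically many examples suffice without feedback.

Two quantitative gaps remain for $d\ge2$. Without feedback, our bounds differ by a factor of $\log\log\log N$. With feedback, the classes of Theorem 7 are so large that the true rate may lie far below $\log\log N$. We also do not know how large $\tau/\tau_{fb}$ can be when the VC-dimension is unrestricted, beyond the upper bound $O(\log N)$.

Finally, Theorems 3 and 6 use many names for one concept, and we have not bounded the size of the resulting graphs. It would be interesting to know the optimal teaching time without feedback when every concept has a single name. Theorem 1 and both lower bounds already apply in that setting.
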